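# REPLAY IS IDENTIFICATION: HOW LONG UNLABELED TRIALS MUST BE TO REVEAL LATENT ACTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A latent action should stand for the same command in every state. A recent theorem identifies commands from unlabeled trials that repeat or re-execute them, provided that they are permutations of a finite, fully observed state space and never share an effect. We extend identification to stochastic, irreversible and colliding commands, on discrete or continuous spaces and under an unknown state-dependent policy. Suppose that the system is connected and that any two of its $m$ commands differ within $\rho$ steps before and after every state. Then replay trials of length $2\rho(m-1)+1$ determine the commands and the policy up to one global relabeling. This length is optimal for every $m$ and $\rho$, even for adaptive experiments. For deterministic commands, $2\rho\lfloor\log_2 m\rfloor+1$ steps suffice. When states are hidden, replaying one command can fail at every length. Replaying several identifies the input–output behavior of every finite strongly connected system. Polynomially long trials suffice if the system is deterministic, whereas noise can force superpolynomial length.

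## 1 INTRODUCTION

Latent-action models infer codes from unlabeled transitions and use them to drive a dynamics model (Schmidt & Jiang, 2024; Bruce et al., 2024). Anonymous (2027) showed that such codes can fit the data and still change meaning between states. That work also gave a remedy, its Theorem 3.3, which we call the *permutation theorem*. It concerns permutations of a finite set with distinct effects at every state and a connected transition graph. Among such families, the command patterns $aa$ and $aba$ determine the truth up to a relabeling.

Many environments violate these hypotheses. For instance, let two rooms be joined by a long corridor in which "up" and "down" both do nothing. A model can exchange these commands in one room, and no short trial will notice. Such collisions exclude 74.9% of the Procgen pairs sampled by Anonymous (2027), who also leave continuous and partially observed states open. Other identification results for latent actions likewise require distinct or linearly independent effects at every state (Lachapelle, 2025; Schur, 2026).

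We ask whether re-execution identifies commands in these settings, and how long a trial must be.

**Contributions.** First, we show that for noisy commands the two original patterns can leave a rotational ambiguity, which we characterize exactly. The permutation theorem is a special case of this characterization. Second, our main theorem identifies general Markov kernels from trials whose length depends only on $m$ and $\rho$, and a matching construction shows that no step can be saved. Third, we prove identification under partial observation with no observability condition. Table 1 collects the bounds.

Table 1: **Trial lengths for identification.** Lower bounds are worst-case.

| Commands | States | Sufficient | Necessary |
|---|---|---|---|
| Permutations without collisions (Anonymous, 2027) | finite | $3$ | |
| Markov kernels | general | $2\rho(m-1)+1$ | $2\rho(m-1)+1$ |
| Deterministic maps | general | $2\rho\lfloor\log_2m\rfloor+1$ | same order, in the range of Theorem 3.5(b) |
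| Deterministic maps and observations | $N$, hidden | $O(N\log(N\,m!))$ | |
| Markov kernels | $N$, hidden | $2N\,m!$ | $e^{(1+o(1))\sqrt{m\log m}}$, with $N=O(\sqrt m)$ |

## 2 Observation model and identification criteria

**Commands, states and codes.** Let $S$ be a standard Borel space with start law $\mu$, and let $A$ be a set of $m\ge2$ commands. A *family* $H=(P_a,p_a)_{a\in A}$ consists of Markov kernels $P_a$ and a measurable policy $p_a(x)>0$ with $\sum_ap_a(x)=1$. A freshly drawn command moves the state by

$$\bar P(x,\cdot)=\sum_a p_a(x)P_a(x,\cdot).$$

Let $Q_T$ be the law of $T$ such steps from $\mu$. We assume that $\mu\bar P$ and $\mu$ have the same null sets. On a countable space we take $\mu$ positive everywhere and call $(x,y)$ a *valid edge* if $\bar P(x,y)>0$. The assumption then says that every state has an incoming valid edge.

Let $\xi_a(x,y)$ be a jointly measurable density of $P_a(x,\cdot)$ with respect to $\bar P(x,\cdot)$. The vector $\xi(e)\in\mathbb R^A$ is the *profile* of the edge $e=(x,y)$. The edge *separates* $a$ and $b$ if $\xi_a(e)\ne\xi_b(e)$. For valid edges of a countable space, this means $P_a(x,y)\neq P_b(x,y)$.

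**Distinguishability and connectedness.** The *forward walk* from $x$ follows $\bar P$. The *backward walk* follows the conditional law of $X_0$ given $X_1$ under $Q_1$, and we read its path in forward time.

A family is *$\rho$-distinguishable* if, for all $a\ne b$ and almost every $x$, the forward and backward $\rho$-step walks from $x$ each cross an edge separating $a$ and $b$ with positive probability. Permutations with distinct effects at every state have $\rho=1$. Larger $\rho$ allows regions in which commands collide.

A family is *connected* if every measurable set $B$ with $\mathbf 1_B(X_0)=\mathbf 1_B(X_1)$ almost surely under $Q_1$ has $\mu(B)\in\{0,1\}$. On a countable space this is connectedness of the undirected valid-edge graph.

**Data-collection protocols.** A *replay trial* has a length $T$ and a known *mask* $J\subseteq\{1,\dots,T\}$. It draws $X_0\sim\mu$ and a held command from $p(X_0)$. Step $t$ executes the held command if $t\in J$, and otherwise a fresh draw from $p(X_{t-1})$. The commands are not recorded. We write $W_{T,J}$ for the law of the states. With a uniform policy, $W_{T,\{1,\dots,T\}}$ is the *persistence* law of Anonymous (2027), and $W_{3,\{1,3\}}$ is their *native reuse* law.

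A *shuffled-controller experiment* wires $m$ buttons to the commands by a hidden uniform bijection, drawn anew for each trial. The experimenter presses buttons adaptively. This includes replay under a uniform policy: press the first button on $J$ and random buttons elsewhere.

**Identification criteria.** A *candidate* is any family $K=(P'_c,p'_c)_{c\in\mathcal I}$ with at most $m$ codes. It need not be distinguishable, connected or deterministic. Data *identify* $H$ if every candidate with the same data laws admits a bijection $\pi\colon A\to\mathcal I$ with

$$P'_{\pi(a)}(x,\cdot)=P_a(x,\cdot),\qquad p'_{\pi(a)}(x)=p_a(x)\qquad\text{for all $a$ and almost every }x. \tag{1}$$

## 3 What replay identifies

This section reduces distinguishability to a spanning property. We use it first to analyze the two original protocols and then to find the optimal trial length. All proofs are in Appendix A.

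### 3.1 Edge profiles and depth

The density of $W_{T,J}$ with respect to $Q_T$ is

$$\sum_a p_a(x_0)\prod_{t\in J}\xi_a(x_{t-1},x_t). \tag{2}$$

For a path $\gamma=(x_0,\dots,x_d)$, define matrices with one row per command and one column per mask:

$$\Phi(\gamma)_{a,J}=\prod_{t\in J}\xi_a(x_{t-1},x_t),\qquad \Psi(\gamma)=\operatorname{diag}(p(x_0))\,\Phi(\gamma).$$

Let $U$ and $V$ be the backward and forward $d$-step walks from $x$. We say that $H$ has *depth at most $d$* if, for almost every $x$,

$$\Pr[\lambda^\top\Psi(U)\ne0]>0\quad\text{and}\quad\Pr[\lambda^\top\Phi(V)\ne0]>0\qquad\text{for every }\lambda\in\mathbb R^A\setminus\{0\}. \tag{3}$$

**Lemma 3.1** (Distinguishability bounds depth)**.**

*(a) A $\rho$-distinguishable family has depth at most $\rho(m-1)$.*

*(b) If its commands are deterministic, it has depth at most $\rho\lfloor\log_2m\rfloor$.*

*(c) Let $S$ be countable and the policy constant. Suppose that at every $x$ the $m$ rows $P_a(x,\cdot)$ are linearly independent, and so are the $m$ columns $P_a(\cdot,x)$. Then the depth is one.*

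Intuitively, an edge can be crossed with the held command or with a fresh one. Subtracting a suitable multiple of one crossing from the other cancels a command. Repeated cancellation isolates a single command.

### 3.2 Persistence and native reuse under noise

**Proposition 3.2** (What the two original protocols determine)**.** *Let $H$ be connected with depth one, and let $H$ and the candidate $K$ have constant policies and start law $\mu$. They share $W_{2,\{1,2\}}$ and $W_{3,\{1,3\}}$ if and only if $|\mathcal I|=m$ and some matrix $G$ satisfies*

$$P'_c=\sum_aG_{ca}P_a\ \text{ at almost every state},\qquad G\mathbf 1=\mathbf 1,\qquad G^\top\operatorname{diag}(p')\,G=\operatorname{diag}(p). \tag{4}$$

*(i) If each command has a set of edges of positive $Q_1$-measure on which only its own density is nonzero, then (4) implies (1).*

*(ii) If $m\ge3$ and $P_a\ge\varepsilon\bar P$ for all $a$ and some $\varepsilon>0$, then a continuum of different families satisfies (4).*

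Part (i) contains the permutation theorem and extends it to stochastic candidates. Part (ii) shows that exact identification from these protocols does not survive noise. Take any family covered by the permutation theorem with $m\ge3$, and let each execution slip to a uniformly random command with probability $\varepsilon\in(0,1)$. The depth remains one by Lemma 3.1(c), and (ii) applies.

### 3.3 Replaying a command

**Theorem 3.3** (Identification from replay)**.** *A connected family of depth at most $d$ is identified by its replay laws $W_{2d+1,J}$, $J\subseteq\{1,\dots,2d+1\}$. In particular, every connected $\rho$-distinguishable family is identified by replay trials of length*

$$T=2\rho(m-1)+1,$$

*and by trials of length $2\rho\lfloor\log_2m\rfloor+1$ if its commands are deterministic.*

Intuitively, the past and future of a state determine the commands there up to a change of basis. A fresh middle step forces neighboring states to use the same basis, and connectedness makes the basis global. A replayed middle step then forces the change of basis to be a permutation.

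**Corollary 3.4** (Three specializations)**.**

*(a) Any $m$ distinct kernels on $N$ states with a strongly connected valid-edge graph are identified at length $2N(m-1)+1$.*

*(b) Suppose that every $\bar P(x,\cdot)$ is equivalent to $\mu$, and that any two kernels differ on a set of states of positive measure. Then length $4m-3$ suffices.*

*(c) A connected family as in Lemma 3.1(c) is identified among constant-policy candidates by three-step persistence and native reuse.*

Part (b) covers arbitrary measurable dynamics on $\mathbb R^n$ with additive nondegenerate Gaussian noise and a positive start density. Part (c) repairs the slipping example with one extra persistence step.

### 3.4 Shorter trials can fail

**Theorem 3.5** (Lower bounds)**.** *In each case below there are two finite families, with uniform policies and strongly connected graphs, that are not relabelings of each other. No shuffled-controller experiment of the stated length separates them, from any start state.*

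*(a) For all $m\ge2$ and $\rho\ge1$: $\rho$-distinguishable families of $m$ doubly stochastic kernels, at length $2\rho(m-1)$.*

*(b) For all $L\ge k\ge2$: $2L$-distinguishable families of $2^k$ permutations, at length $(k-1)L$.*

*(c) For all $L\ge3$: families of three deterministic maps with distinct effects at every state, at length $L-1$.*

By (a), the general length in Theorem 3.3 is exactly optimal. By (b), the deterministic length has the right order in that range. By (c), the backward half of distinguishability cannot be dropped. Connectedness is also needed, as in Anonymous (2027): exchanging two commands on an invariant set changes no trial law.

## 4 What partial observations identify

A *hidden system* has $m$ commands, at most $N$ states, a strongly connected valid-edge graph and an arbitrary start law. Each visited state emits a symbol from a finite alphabet according to a state-dependent law, and the learner sees only these symbols. A candidate is another such system, with its own states, start law and emissions.

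A *record* $w=(o_0,a_1,o_1,\dots,a_t,o_t)$ lists commands and observations. The *response function* $f_H(w)$ is the probability of these observations under these commands, starting from the stationary law of $\frac1m\sum_aP_a$. We write $\pi w$ for the record with its commands relabeled by $\pi$.

### 4.1 Limits of holding one command

**Proposition 4.1** (Replay can fail at every length)**.** *Let the 64 commands be the translations of $\mathbb F_2^6$, with uniform start law and policy. There are two one-bit observation maps that give the same observation law in every replay trial, but whose response functions differ under every relabeling.*

These dynamics satisfy all the hypotheses of the permutation theorem. The failure comes from partial observation alone.

### 4.2 Holding several commands

**Theorem 4.2** (Identification with hidden states)**.** *Let two hidden systems $H$ and $K$ agree in all shuffled-controller experiments of length $T$.*

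*(a) If $T\ge2N\,m!$, then one bijection $\pi$ satisfies $f_K(\pi w)=f_H(w)$ for all records $w$.*

*(b) If both systems have deterministic transitions and observations, then $T\ge2N\lfloor\log_2(2N\,m!)\rfloor$ suffices. Suppose further that within each system no two states give the same observations under all command words. Then their transition maps satisfy $k_{\pi(a)}=\tau h_a\tau^{-1}$ for an observation-preserving bijection $\tau$ of states.*

No rank, reversibility or distinguishability condition is imposed. However, the polynomial length in (b) does not extend to noisy systems. Let $g(m)$ be the largest order of a permutation of $m$ points. It satisfies $\log g(m)\sim\sqrt{m\log m}$ (Landau, 1903).

**Proposition 4.3** (Hidden states and noise force long trials)**.** *For every $m\ge2$ there are two hidden systems with $O(\sqrt m)$ states whose response functions differ under every relabeling, but which agree in all shuffled-controller experiments shorter than $g(m)$.*

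## 5 Related work

**Identifying latent actions.** The closest result is the permutation theorem of Anonymous (2027). We take from it the two protocols, the idea of propagating a local correspondence along edges, and the use of regional relabelings as counterexamples. Its local correspondence is a matching read from the successors of a state. Noise and collisions remove that matching, so ours is a linear map. Lachapelle (2025) treats deterministic continuous dynamics with distinct effects. Schur (2026) allows noise, but needs full rank and sufficiently diverse demonstrators at each state, and aligns states by continuity. Those two results use different data from ours.

**Mixtures of Markov chains.** Persistence data form a mixture of Markov chains. Short trajectories identify such mixtures under rank conditions (Kasahara & Shimotsu, 2009; Gupta et al., 2016; Higgins & Jochmans, 2023; Spaeh & Tsourakakis, 2023). State-wise changes of basis appear in Gupta et al. (2016). Persistence cannot yield Theorem 3.3, because the two-layer example of Anonymous (2027) has $\rho=1$ and defeats it at every length.

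**Moment methods.** The threshold $2m-1$ is known for mixtures of product distributions whose variables each separate all components (Tahmasebi et al., 2018). Our matrix $\Phi$ is, up to transposition, a Hadamard extension, and Lemma 3.1 adapts the rank arguments of that literature to walks (Gordon & Schulman, 2021). Logarithmic moment bounds appear in Chen & Moitra (2019), and splitting a path into past, present and future follows Allman et al. (2009). Kwon et al. (2022; 2024) use low-order moments to learn policies in latent MDPs. Our setting differs in that most pairs of edges may never occur in one trial, yet all kernels must be recovered under one labeling. Our lower bound must also hold when both mixtures have uniform weights.

**Automata and invariants.** Theorem 4.2 uses the dimension argument for weighted automata (Schützenberger, 1961), distinguishing words (Moore, 1956) and halving (Littlestone, 1988). Proposition 4.1 uses bent functions (Rothaus, 1976). Proposition 4.3 embeds in a small system the known fact that separating the orbits of a cyclic group of order $n$ can require invariants of degree $n$ (see Kohls & Kraft, 2010).

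## 6 Conclusion

Re-execution identifies commands well beyond finite permutation systems. With observed states, the optimal trial length is $2\rho(m-1)+1$. With hidden states, identification remains possible but can require several held commands and much longer trials.

**What to collect.** Hold one command, toss a coin at each step to choose between it and a fresh command, and record the tosses. This single protocol covers every mask in Theorem 3.3.

**Limitations.** The results concern population laws, and we give no sample bounds or experiments. Candidates have at most $m$ codes. Hidden systems are finite, and a gap remains between Theorem 4.2(a) and Proposition 4.3.

# A PROOFS

## A.1 Null sets and cancellation

**Null sets.** Let $\check P$ be the backward kernel, and let $r=d(\mu\bar P)/d\mu$, which is positive almost everywhere. Then

$$\mu(dx)\bar P(x,dy)=r(y)\,\mu(dy)\check P(y,dx).$$

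Fix $0\le j\le T$. Consider the law that draws $X_j\sim\mu$ and runs independent backward and forward walks of lengths $j$ and $T-j$. Applying the identity $j$ times shows that $Q_T$ has density $\prod_{t=1}^jr(x_t)$ with respect to this law, so the two are equivalent. In particular, under either law each state has a law equivalent to $\mu$, and each window of $\ell$ steps has a law equivalent to $Q_\ell$. We use this throughout to transfer almost-sure statements.

**Cancellation.** Let (3) hold at $x$ and $y$. Let $U$ run backward from $x$, and let $V$ run forward from $y$ independently. For any fixed matrix $M$,

$$\Psi(U)^\top M\,\Phi(V)=0\ \text{ almost surely}\quad\Longrightarrow\quad M=0. \tag{5}$$

Indeed, by Fubini's theorem, for almost every $U$ each row of $\Psi(U)^\top M$ annihilates $\Phi(V)$ almost surely. It therefore vanishes by (3). Each column of $M$ then annihilates $\Psi(U)$ almost surely, so it vanishes too.

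## A.2 Lemma 3.1: distinguishability bounds depth

*Proof.* Set $n_k=k+1$ for (a) and $n_k=2^{k+1}-1$ for (b). We prove the following by induction on $k$. For almost every $x$ and every nonzero $\lambda$ with at most $n_k$ nonzero entries, the $k\rho$-step forward walk $V$ from $x$ has $\lambda^\top\Phi(V)\neq0$ with positive probability.

If $\lambda$ has one nonzero entry, the empty-mask column $\mathbf 1$ suffices. This covers $k=0$.

Otherwise choose $a\ne b$ in the support of $\lambda$. With positive probability, the first $\rho$ steps cross an edge $e$ separating $a$ and $b$ and end at a state where the claim for $k-1$ holds. Condition on such steps. Let $\theta$ be a most frequent value of $\xi(e)$ on the support of $\lambda$, and put

$$\lambda'=\lambda\odot(\xi(e)-\theta\mathbf 1),$$

where $\odot$ is the entrywise product. Since $\xi(e)$ is not constant on that support, $\lambda'$ is nonzero. Its support is strictly smaller. For deterministic maps $h_a$ we have $\xi_a(x,y)=\mathbf 1\{h_a(x)=y\}/\bar P(x,\{y\})$. This takes at most two values as $a$ varies, so the support shrinks by at least half. In both cases $\lambda'$ has at most $n_{k-1}$ nonzero entries.

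By induction, with positive probability the matrix of the remaining walk has a column $v$ with

$$0\ne\lambda'^\top v=\lambda^\top(\xi(e)\odot v)-\theta\,\lambda^\top v.$$

Both $v$ and $\xi(e)\odot v$ are columns of $\Phi(V)$, which proves the claim.

The same induction applies to $\Psi$ along the backward walk. Its empty-mask column is the positive vector $p(x_0)$, and the factor $p(x_0)$ always belongs to the remaining walk. Taking $k=m-1$ or $k=\lfloor\log_2m\rfloor$ gives $n_k\ge m$ and proves (a) and (b).

For (c), a failure of (3) at $d=1$ would give $\sum_a\lambda_aP_a(x,\cdot)=0$ or $\sum_a\lambda_ap_aP_a(\cdot,x)=0$ for some $\lambda\ne0$. □

## A.3 Proofs of the identification results

**Lemma A.1** (One change of basis)**.** *Let $H$ be connected with depth at most $d$. Suppose that a candidate $K$ shares $W_{2d,J}$ for all $J$, and $W_{2d+1,J}$ for all $J$ with $d+1\notin J$. Then $|\mathcal I|=m$, and one invertible matrix $G$ satisfies*

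$$\Phi'=G\Phi,\qquad\Psi=G^\top\Psi'\qquad Q_d\text{-almost everywhere}, \tag{6}$$

*where primes denote the matrices of $K$.*

*Proof.* The empty mask shows that the families share $\mu$ and, almost everywhere, $\bar P$. Their profiles and densities (2) therefore refer to the same measures.

*Step 1: a basis at each state.* Let $U$ and $V$ be independent $d$-step walks, backward and forward from $x$. The entries of $\Psi(U)^\top\Phi(V)$ are the densities (2) of the masks of length $2d$. Hence, for almost every $x$,

$$\Psi(U)^\top\Phi(V)=\Psi'(U)^\top\Phi'(V)\quad\text{almost surely}. \tag{7}$$

Let $\omega=(1+\|\Psi(U)\|^2+\|\Psi'(U)\|^2)^{-1}$, and define

$$B_x=\mathbb E[\omega\,\Psi(U)\Psi(U)^\top],\qquad C_x=\mathbb E[\omega\,\Psi(U)\Psi'(U)^\top].$$

These matrices are finite and measurable in $x$, and $B_x$ is positive definite by (3). Multiplying (7) on the left by $\omega\Psi(U)$ and averaging over $U$ gives

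$$\Phi(V)=B_x^{-1}C_x\,\Phi'(V)\quad\text{almost surely}.$$

By (3), the $m\times|\mathcal I|$ matrix $B_x^{-1}C_x$ has rank $m$. Thus $|\mathcal I|=m$, and its inverse $G_x$ satisfies $\Phi'(V)=G_x\Phi(V)$. Substituting into (7) gives $(\Psi(U)-G_x^\top\Psi'(U))^\top\Phi(V)=0$. Fubini's theorem and (3) then give $\Psi(U)=G_x^\top\Psi'(U)$.

*Step 2: propagation through a fresh command.* Draw $(x,y)\sim Q_1$. Independently, run $U$ backward from $x$ and $V$ forward from $y$. Masks that omit the middle step give

$$\Psi(U)^\top\Phi(V)=\Psi'(U)^\top\Phi'(V)=\Psi(U)^\top G_x^{-1}G_y\,\Phi(V).$$

By (5), $G_x=G_y$ for almost every edge.

*Step 3: one basis everywhere.* By connectedness, each set $\{x:(G_x)_{ca}\le t\}$ has measure zero or one. Hence $G_x$ is constant almost everywhere. □

*Proof of Theorem 3.3.* Truncating trials gives the laws of length $2d$, so Lemma A.1 applies. Take $U$, $e=(x,y)$ and $V$ as in Step 2, and now use the masks that contain the middle step:

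$$\Psi(U)^\top\operatorname{diag}(\xi(e))\,\Phi(V)=\Psi(U)^\top G^{-1}\operatorname{diag}(\xi'(e))\,G\,\Phi(V).$$

By (5), $G\operatorname{diag}(\xi(e))=\operatorname{diag}(\xi'(e))\,G$ for almost every $e$. Therefore

$$G_{ca}\ne0\quad\Longrightarrow\quad\xi'_c=\xi_a\ \text{ almost everywhere}.$$

No two of the functions $\xi_a$ agree almost everywhere, since two equal rows of $\Phi$ would contradict (3). Each row of $G$ therefore has at most one nonzero entry. The empty-mask column of $\Phi'=G\Phi$ gives $G\mathbf 1=\mathbf 1$, so that entry is $1$. Being invertible, $G$ is the matrix of a bijection $\pi$.

It follows that $\xi'_{\pi(a)}=\xi_a$, which identifies the kernels. The empty-mask column of $\Psi=G^\top\Psi'$ identifies the policy. The stated lengths follow from Lemma 3.1. □

*Proof of Proposition 3.2.* Suppose that the two laws agree. Their first transitions give the same $Q_1$. Under a constant policy, every mask with at most one element has law $Q_T$. All the hypotheses of Lemma A.1 thus hold with $d=1$.

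The first identity in (6) gives $G\mathbf 1=\mathbf 1$ and $\xi'=G\xi$. The second gives

$$\big(\operatorname{diag}(p)-G^\top\operatorname{diag}(p')G\big)\Phi=0,$$

and (3) yields (4).

Conversely, assume (4). Applying its last identity to $\mathbf 1$ gives $G^\top p'=p$. The families therefore share $\bar P$, and $\xi'=G\xi$. Both protocols have densities of the form $\xi(e)^\top\operatorname{diag}(p)\,\xi(\tilde e)$, which (4) preserves.

For (i), on the edges belonging only to $a$, the vector $\xi'=G\xi$ is a positive multiple of column $a$ of $G$. Thus $G\ge0$. By (4), its $m$ columns are nonzero and orthogonal for a positive diagonal form, so their supports are disjoint. Together with $G\mathbf 1=\mathbf 1$, this makes $G$ a permutation matrix.

For (ii), take $p'=p$. The matrices satisfying the last two conditions of (4) form a group isomorphic to $O(m-1)$, which has positive dimension. Since $\varepsilon\le\xi_a\le1/p_a$, every such $G$ near the identity has $G\xi\ge0$ and defines a family. The kernels $P_a$ are linearly independent: if $\lambda^\top\xi=0$ almost everywhere, integration gives $\lambda^\top\mathbf 1=0$, and then $\lambda=0$ by (3). Distinct matrices thus give distinct tuples of kernels, and each tuple has only finitely many relabelings. □

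**The permutation theorem as a special case.** Permutations with distinct effects satisfy Lemma 3.1(c) and condition (i). Anonymous (2027) allow native reuse to be sampled with any full-support law. For their families, equal laws have equal supports, and uniform sampling gives the uniform law on that support. Their hypothesis therefore implies that of Proposition 3.2.

*Proof of Corollary 3.4.* For (a), any two distinct kernels are separated by some valid edge. Its tail can be reached from any state in at most $N-1$ steps, and any state can be reached from its head in at most $N-1$ steps. Thus we may take $\rho=N$.

For (b), $Q_T$ is equivalent to $\mu^{\otimes(T+1)}$. The case $T=1$ gives connectedness. The case $T=2$ shows that, from almost every state, the far edge of either two-step walk has a law equivalent to $Q_1$. Thus we may take $\rho=2$.

For (c), under a constant policy, three-step persistence determines $\bar P$ and the two-step persistence law from each state. It therefore determines every mask of length three except $\{1,3\}$, which is native reuse. Apply Theorem 3.3 with $d=1$. □

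## A.4 Constructions for Theorem 3.5

**Lemma A.2** (Matching sums defeat every experiment)**.** *Let two finite families of $m$ commands have the same valid edges. Suppose that every path $e_1,\dots,e_T$ of valid edges and every mask $J$ satisfy*

$$\sum_a\prod_{t\in J}P_a(e_t)=\sum_c\prod_{t\in J}P'_c(e_t). \tag{8}$$

*Then the families agree in all shuffled-controller experiments of length $T$.*

*Proof.* Fix a valid path and buttons $b_1,\dots,b_T$, and put $F_b(a)=\prod_{t:b_t=b}P_a(e_t)$. The probability of the path is

$$\frac1{m!}\sum_{\sigma\text{ bijective}}\ \prod_bF_b(\sigma(b)).$$

Möbius inversion on set partitions writes this sum over injective maps as a fixed linear combination of the terms $\prod_{B\in\mathcal B}\sum_a\prod_{b\in B}F_b(a)$, where $\mathcal B$ ranges over partitions of the buttons. Each factor is a sum in (8), with $J=\{t:b_t\in B\}$. For an adaptive experimenter, a transcript probability is this path probability times the probabilities of the experimenter's choices. The latter do not depend on the family. □

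**(a) A clock with biased flips.** Let $n=2m-2$. Put $s_i=1$ for $1\le i\le m$ and $s_i=-1$ for $m<i\le2m$, and define

$$R(z)=\sum_{i=1}^{2m}\frac{s_i}{i-z}.$$

On each of the $n$ intervals $(i,i+1)$ with $s_i=s_{i+1}$, this function tends to opposite infinities at the two ends. It therefore has $n$ distinct real zeros $z_1,\dots,z_n$.

Let $u_j(i)=1/(i-z_j)$. By partial fractions, every nonempty product of distinct functions $u_j$ is a linear combination of them. Moreover, $\sum_is_iu_j(i)=R(z_j)=0$ and $\sum_is_i=0$. Hence

$$\sum_{i=1}^{m}F(u_1(i),\dots,u_n(i))=\sum_{i=m+1}^{2m}F(u_1(i),\dots,u_n(i)) \tag{9}$$

for every polynomial $F$ of degree at most one in each variable. Choose $\eta>0$ so small that all $\theta_j(i)=\frac12+\eta u_j(i)$ lie in $(0,1)$.

The state is a clock in $\mathbb Z_{n\rho}$ together with a bit. Command $i$ advances the clock. On leaving clock value $(j-1)\rho$, it flips the bit with probability $\theta_j(i)$. At other clock values it keeps the bit. Let $H$ contain commands $1,\dots,m$, and let $K$ contain the others.

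All $2m$ kernels are distinct and doubly stochastic, and they share a strongly connected graph. Any $\rho$ consecutive steps include a flip opportunity. Its edge separates all commands because each $\theta_j$ is injective, so both families are $\rho$-distinguishable.

A path of $n\rho$ steps meets each flip opportunity exactly once. Each product in (8) thus has degree at most one in each $u_j$. Equation (9) gives (8), and Lemma A.2 applies. □

**(b) A clock with a pointer.** The states are $(t,j,z)\in\mathbb Z_L\times\mathbb Z_k\times\mathbb Z_2$. For $c\in\{0,1\}$ and $v\in\{0,1\}^{\mathbb Z_k}$, define the permutation

$$h_{c,v}(t,j,z)=\big(t+1,\ j+c,\ z+v_j\mathbf 1\{t=0\}\big).$$

Let $H$ use all commands with $v$ of even parity, and $K$ all those with $v$ of odd parity. Each has $2^k$ commands, and they share a strongly connected graph.

Commands with different $c$ are separated by every edge that either produces. Commands with equal $c$ and different $v_j$ are separated by the edges they produce from $(0,j,z)$, for either $z$. A walk in either direction can reach any prescribed clock and pointer within $k+L-2$ steps. Both families are therefore $2L$-distinguishable.

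A path of $(k-1)L$ steps leaves clock $0$ exactly $k-1$ times. Each sum in (8) thus counts commands subject to constraints on $c$ and on at most $k-1$ coordinates of $v$. Flipping an unconstrained coordinate matches the two counts. □

**(c) A cycle with resets.** Split $\mathbb Z_{2L}$ into two intervals of length $L$, and let $s(x)\in\{0,L\}$ be the first state of the interval containing $x$. Define

$$h_1(x)=x+1,\qquad h_2(x)=s(x),\qquad h_3(x)=s(x)+1+\mathbf 1\{x=s(x)\}.$$

These maps have distinct effects at every state, and $h_1$ makes the graph strongly connected. Let $K$ exchange $h_2$ and $h_3$ on the second interval only. It is not a relabeling of $H$.

An edge of $h_2$ or $h_3$ ends in the first three states of its own interval. A path containing such edges in both intervals therefore has at least $L$ steps. On every shorter path, $K$ coincides with $H$ or with a global relabeling of $H$, so (8) holds. □

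## A.5 Proofs for hidden states

*Proof of Proposition 4.1.* Write states as $(y,z)\in\mathbb F_2^3\times\mathbb F_2^3$, and use the observation maps

$$\phi(y,z)=y\cdot z,\qquad\phi'(y,z)=y\cdot z+z_1z_2z_3.$$

Each is balanced in $y$ when $z\ne0$ and vanishes when $z=0$, so they have the same mean. Fix a nonzero command $a=(\alpha,\beta)$. For either map, the sum of its values at $x$ and $x+a$ is balanced. Indeed, it equals $y\cdot\beta$ plus a function of $z$ if $\beta\ne0$, and $\alpha\cdot z$ otherwise. Hence, for uniform $X$ and every $a$, the pair of observations at $X$ and $X+a$ has the same law under both maps.

A fresh command makes the state uniform and independent of the past and of the held command. Between fresh commands, the state alternates between $X$ and $X+a$. All replay laws therefore agree.

The word $abacaba$ visits $x$ plus each of the eight subset sums of $a,b,c$. The sum of the eight observations is thus a third finite difference. It is zero for the quadratic $\phi$, whatever the commands. For $\phi'$ it equals one when $a,b,c$ are the unit vectors in $z$. No relabeling can match the response functions. □

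*Proof of Theorem 4.2.* Identify both command sets with the buttons. A *configuration* consists of a system ($H$ or $K$), a wiring $\sigma$ and a state. There are at most $n=2N\,m!$ configurations.

*Step 1: all lengths agree in (a).* Let $M_{b,o}$ contain the probabilities of moving between configurations under button $b$ and then emitting $o$. Fix $o_0$. Let the row vector $\alpha$ contain the probabilities of starting in each configuration and emitting $o_0$, with a minus sign for $K$. The difference between the two probabilities of an observation sequence is

$$\alpha M_{b_1,o_1}\cdots M_{b_t,o_t}\mathbf 1.$$

Let $E_t$ be the span of the row vectors obtained from $\alpha$ with at most $t$ matrix factors. Once $E_{t+1}=E_t$, this span is invariant under every $M_{b,o}$. It therefore stabilizes by $t=n$. By hypothesis, $E_n$ is orthogonal to $\mathbf 1$, so the experiments agree at every length.

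*Step 2: one relabeling in (a).* Take records $w_1,\dots,w_r$, and press their button words in turn. Before each word, insert uniformly random presses whose number is independent and uniform on $\{1,\dots,\ell\}$. Under every wiring, a random press has the irreducible kernel $\frac1m\sum_aP_a$. Its Cesàro averages converge to the matrix whose rows all equal its stationary law. Letting $\ell\to\infty$, the probability of seeing all $r$ records gives

$$\sum_\sigma\prod_{i=1}^rf_H(\sigma w_i)=\sum_\sigma\prod_{i=1}^rf_K(\sigma w_i). \tag{10}$$

Suppose that every $\pi$ has a record $w_\pi$ with $f_H(w_\pi)\ne f_K(\pi w_\pi)$. Consider the nonnegative polynomial

$$F(f)=\prod_\pi\big(f(w_\pi)-f_K(\pi w_\pi)\big)^2.$$

It vanishes at every relabeling of $f_K$ and is positive at $f_H$. By (10), however, its sums over the relabelings of $f_H$ and of $f_K$ are equal. This contradiction proves (a).

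*Step 3: deterministic systems.* Call two configurations *equivalent* if they give the same observations under every button word. Two inequivalent states of a deterministic machine with $M$ states are separated by a word shorter than $M$ (Moore, 1956). Applying this to the disjoint union of two wired systems, any two inequivalent configurations are separated by a word shorter than $2N$.

Suppose that no configuration of $H$ is equivalent to one of $K$. Start with the empty word and the set $C$ of initial configurations of positive probability. While $C$ contains configurations of both systems, repeat the following:

1. Choose one member from each system, and append a word shorter than $2N$ that separates the configurations they have reached.
2. Partition $C$ by the entire observation sequence so far, and keep a smallest nonempty class.

Each round at least halves $C$, so there are at most $\lfloor\log_2n\rfloor$ rounds. At the end, $C$ contains exactly the initial configurations of positive probability that produce one observation sequence, and all belong to one system. That sequence is possible in one system and impossible in the other, contradicting the hypothesis.

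Hence there are states $s,s'$ and a bijection $\pi$ such that, for every word $u$, $H$ from $s$ under $u$ and $K$ from $s'$ under $\pi u$ give the same observations. Averaging over random prefixes as in Step 2 gives $f_K(\pi w)=f_H(w)$.

If neither system has two equivalent states, then $\tau(h_u(s))=k_{\pi u}(s')$ is well defined and injective. Strong connectivity makes it total and surjective. By construction it preserves observations and satisfies $\tau h_a=k_{\pi(a)}\tau$. □

*Proof of Proposition 4.3.* Let $n=g(m)=q_1\cdots q_k$ be the factorization into powers of distinct primes. Each $q_i$ divides a cycle length of a permutation of order $n$, so $\sum_iq_i\le m$. The $q_i$ are distinct, so $k\le\sqrt{2m}$. Give distinct commands the names $(i,j)$ for $1\le i\le k$ and $j\in\mathbb Z_{q_i}$, and leave any others unnamed.

Write $\mathsf e(\theta)=\exp(2\pi\mathrm i\theta)$. A law on $\mathbb Z_3$ is determined by its *coefficient* $\mathbb E\,\mathsf e(Z/3)$, and coefficients multiply under independent sums. The positive law

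$$\kappa_\theta(z)=\tfrac13+\tfrac16\operatorname{Re}\mathsf e(z/3-\theta)$$

has coefficient $\mathsf e(\theta)/4$.

Define $H_\varphi$ on states $(i,z)\in\{0,\dots,k\}\times\mathbb Z_3$, starting at $(k,0)$:

- From $(k,z)$, every command leads to $(0,z')$ with $z'\sim\kappa_\varphi$.
- From $(i-1,z)$ with $1\le i\le k$, the next state is $(i,z+\zeta)$. Here $\zeta\sim\kappa_{j/q_i}$ under command $(i,j)$, and $\zeta$ is uniform under commands not of this form.
- The observation shows $i$, and also shows $z$ when $i=k$.

This system is strongly connected and has $3(k+1)$ states. Each round of $k+1$ steps reveals one value of $z$, independently across rounds given the commands. If the last $k$ commands of the round are $(1,j_1),\dots,(k,j_k)$, that value has coefficient

$$4^{-k-1}\,\mathsf e\Big(\varphi+\sum_ij_i/q_i\Big). \tag{11}$$

Otherwise its coefficient is zero.

Fix a button word shorter than $n$ and an observation sequence. Its probability $F(\varphi)$, averaged over wirings, is a trigonometric polynomial of degree less than $n$, since fewer than $n$ values are revealed.

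Composing the wiring with $(i,j)\mapsto(i,j+r_i)$ preserves its uniform law. By (11), this has the same effect as adding $\sum_ir_i/q_i$ to $\varphi$. The Chinese remainder theorem gives $r_i$ for which this sum is $1/n$ modulo one. Thus $F$ has period $1/n$ and degree less than $n$, so it is constant. As in Lemma A.2, agreement for all fixed button words extends to adaptive experiments. Hence $H_0$ and $H_{1/(2n)}$ agree in all experiments shorter than $n$.

Finally, the set of attainable coefficients (11) is determined by the response function and is unchanged by relabeling. It equals $4^{-k-1}\mathsf e(\varphi)$ times the set of $n$th roots of unity, which differs between $\varphi=0$ and $\varphi=1/(2n)$. □
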